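# Sharp scaling of loss variance and gradients in holographic quantum circuit sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holographic quantum circuit sampling (HQCS) generates a time series of length $T$ by repeatedly measuring part of a fixed quantum register. For Haar-random blocks, Zhang, Lee, Finke and Zhuang placed the variance of its maximum mean discrepancy loss between orders $T^{-2}$ and $T^{-1}$. Here we prove that the variance is of order $T^{-2}$ for every target distribution. More precisely, it equals $(\Delta/d+1/d^2)/T^2$ up to constants set by the kernel and readout, where $d$ is the register dimension and $\Delta$ is an explicit bounded functional of the target. We also bound the gradient of each block. At fixed register size, its mean square is of order $T^{-2}$ for the first block and of order $T^{-4}$ for all but the first $O(\log T)$ blocks. These exponents persist beyond the Haar measure, in particular for random circuits of linear depth. Resetting the measured qubits raises the loss variance to order $T^{-1}$. Finally, blocks of logarithmic depth admit lower bounds that are inverse polynomial in both the qubit number and the sequence length, for every target.

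## I. Introduction

A quantum generative model can be trained only if its loss responds measurably to its parameters. In deep random circuits this response is exponentially small in the number of qubits [2]. The same holds for the maximum mean discrepancy (MMD) [3], a standard sample-based loss [4]. This is a serious obstacle for time series, because a model that stores a whole trajectory needs more qubits as the trajectory grows.

Zhang, Lee, Finke and Zhuang [1] addressed the problem with HQCS, which reuses one register and applies an independently parameterized block at each time step. Their main theorem states that, for Haar-random blocks and a fixed register,

$$
\frac{C_-}{T^2}\le \operatorname{Var}\mathcal L\le \frac{C_+}{T}. \tag{1}
$$

This excludes exponential concentration in $T$, but it does not identify the exponent or say whether the exponent depends on the target. The ratio $C_+/C_-$ also grows at least as the fourth power of the register dimension. Ref. [1] leaves open both the dependence on register size and a direct analysis of gradients.

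Our main result replaces Eq. (1) by matching bounds in the sequence length, the register size and the target simultaneously (Theorem 1). The exponent is always two. The target determines only where the prefactor lies between $4^{-N}$ and $2^{-N}$, for a register of $N$ qubits.

The proof shows that almost all of the variance comes from the first few blocks. A bound on the total variance therefore says little about the other parameters, and we treat every block separately (Theorem 2). We then study two changes to the model that enlarge the training signal. Resetting the data qubits improves the scaling with $T$ (Theorem 3), and shallow blocks remove the exponential dependence on $N$ (Theorem 4). Appendix A describes earlier work and the ideas taken from it.

## II. Generative learning task

We use the model of Ref. [1]. It has a memory register $A$ of $N_A\ge0$ qubits and a data register $B$ of $N_B\ge1$ qubits. Write $N=N_A+N_B$, $d_A=2^{N_A}$, $d_B=2^{N_B}$ and $d=d_Ad_B$. The initial state $\rho_0$ is pure. At step $t$ a unitary $U_t$ is applied and $B$ is measured, with projectors $\Pi_z=I_A\otimes|z\rangle\langle z|$. Both registers are kept. The unnormalized branch states and the output distribution are

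$$
\rho_{z_1\dots z_t}=\Pi_{z_t}U_t\rho_{z_1\dots z_{t-1}}U_t^\dagger\Pi_{z_t},\qquad Q(\mathbf z)=\operatorname{Tr}\rho_{\mathbf z}. \tag{2}
$$

A readout map $f$ sends each outcome to $[0,1]$. An outcome $z$ used as a kernel argument stands for $f(z)$.

The target $P$ is any distribution on $[0,1]^T$ that does not depend on the circuit. The loss is

$$
\mathcal L=\mathbb E_{\mathbf x,\mathbf x'\sim P}K(\mathbf x,\mathbf x')+\mathbb E_{\mathbf z,\mathbf z'\sim Q}K(\mathbf z,\mathbf z')-2\,\mathbb E_{\mathbf x\sim P,\,\mathbf z\sim Q}K(\mathbf x,\mathbf z), \tag{3}
$$

with

$$
K(\mathbf x,\mathbf y)=\prod_{t=1}^T k(x_t,y_t),\qquad k(x,y)=e^{-\varphi(|x-y|)/T}. \tag{4}
$$

As in Ref. [1], $\varphi(0)=0$, $0\le\varphi\le M$, and the kernel is positive semidefinite for every $T$.

One more number describes how well the kernel separates the readout values. Let $\varphi_{zz'}=\varphi(|f(z)-f(z')|)$, let $H=I-\mathbf 1\mathbf 1^{\mathsf T}/d_B$, and set

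$$
\Gamma=-H\varphi H,\qquad \tau^2=\frac1{d_B^2}\sum_{z,z'}\Gamma_{zz'}^2 . \tag{5}
$$

We assume $\tau>0$. This is equivalent to the assumption of Ref. [1] that some $\varphi_{zz'}$ is nonzero.

By the *standard setting* we mean the readout $f(z)=z/(d_B-1)$ with either the Gaussian choice $\varphi(r)=r^2/(2\sigma^2)$ or the Laplace choice $\varphi(r)=r/\sigma$. Put $\alpha=1/\sigma^2$ in the first case and $\alpha=2/\sigma$ in the second. Then $\tau\ge\alpha/12$ for every register size (Appendix G).

## III. Variance of MMD

The Haar average of $Q$ is the uniform distribution $Q_*$. The MMD witness function between the target and this average is

$$
w(\mathbf z)=\mathbb E_{\mathbf x\sim P}K(\mathbf x,\mathbf z)-\mathbb E_{\mathbf z'\sim Q_*}K(\mathbf z',\mathbf z).
$$

Let $w_t$ be the average of $w$ over uniform $z_{t+1},\dots,z_T$, and define

$$
\Delta=T^2\sum_{t=1}^T\kappa^{t-1}\,\mathbb E_{Q_*}(w_t-w_{t-1})^2,\qquad \kappa=\frac{d_A^2d_B-1}{d^2-1}\le\frac1{d_B}. \tag{6}
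$$

Thus $\Delta$ measures how strongly the witness depends on the first few outcomes.

**Theorem 1** (Sharp MMD variance for HQCS). *Let the blocks be independent and Haar random, or drawn from unitary 4-designs. For all $T$, $N_A$, $N_B$ and $P$,*

$$
\frac{c}{T^2}\left(\frac\Delta d+\frac1{d^2}\right)\le\operatorname{Var}\mathcal L\le\frac{C}{T^2}\left(\frac\Delta d+\frac1{d^2}\right), \tag{7}
$$

*where $c>0$ depends only on $M$ and $\tau$, and $C$ depends only on $M$. Moreover $0\le\Delta\le2M^2$. Some targets have $\Delta=0$ and others have $\Delta\ge e^{-4M}\tau^2$.*

The formal version and its proof are in Appendix E. They also give the leading coefficient: at fixed $M$, the variance is asymptotic to $4\Delta/(dT^2)$ whenever $d\Delta\to\infty$.

In particular, no sequence of targets attains the rate $1/T$ in Eq. (1). The intuition is as follows. The kernel weights one-time statistics by $1/T$ and two-time statistics by $1/T^2$. A measurement whose outcome is ignored is a unital channel, so the register approaches the maximally mixed state. After that, no block can change a one-time marginal. A late block affects the loss only through correlations across its own time step, and this effect is of order $1/T^2$.

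## IV. Gradients of individual blocks

For a Pauli string $\mathsf P\ne I$, let $\partial_{s,\mathsf P}\mathcal L$ be the derivative of the loss at $\theta=0$ under $U_s\mapsto e^{-i\theta\mathsf P/2}U_s$. The mean-square gradient per direction of block $s$ is

$$
g_s=\frac1{d^2-1}\sum_{\mathsf P\ne I}\mathbb E\,(\partial_{s,\mathsf P}\mathcal L)^2. \tag{8}
$$

For Haar blocks the derivatives have mean zero, so $g_s$ is the gradient variance.

Our bounds on $g_s$ do not require exact designs. Let $\mathcal F_d$ be the space of real functions on $\mathrm U(d)$ given by polynomials that are homogeneous of degree two in $U$ and of degree two in $\bar U$. Call a distribution $\nu$ *$\Lambda$-regular* if

$$
\Lambda^{-1}\,\mathbb E_{\rm H}F^2\le\mathbb E_\nu F^2\le\Lambda\,\mathbb E_{\rm H}F^2\qquad\text{for all }F\in\mathcal F_d, \tag{9}
$$

where H denotes the Haar measure. Appendix B gives three examples. A 4-design is 1-regular. One-dimensional random circuits become 2-regular at depth $O(N)$. Any distribution whose support has nonempty interior, modulo phases, is regular for some finite $\Lambda$.

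**Theorem 2** (Gradients and non-Haar blocks). *Let the blocks be independent and $\Lambda$-regular, and put $\gamma=\sqrt{1-1/(2\Lambda)}$. For every target and every $1\le s\le T$,*

$$
\frac{c}{d^2T^2}\le\operatorname{Var}\mathcal L\le\frac{C}{dT^2},\qquad
\frac{c}{d^4T^4}\le g_s\le C\left(\frac{\gamma^{2(s-1)}}{dT^2}+\frac1{d^2T^4}\right), \tag{10}
$$

*and $g_1\ge c/(d^2T^2)$. The constants $c,C>0$ depend only on $M$, $\tau$ and $\Lambda$.*

The upper and lower bounds are proved in Appendices C and D and combined in Appendix E. At fixed register size, no block has an exponentially small gradient. However, $g_1=\Theta(T^{-2})$, whereas $g_s=\Theta(T^{-4})$ once $s\ge1+2\Lambda\ln(dT^2)$. The deviation from the Haar measure does not accumulate over time, so the required block depth is independent of $T$.

## V. Larger signals from reset and shallow blocks

### A. Resetting the data register

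Suppose that $B$ is returned to $|0\rangle$ after each measurement. The dynamics is then no longer unital, and both exponents change.

**Theorem 3** (HQCS with reset). *With reset, independent Haar blocks and a fixed register,*

$$
\operatorname{Var}\mathcal L=\Theta(T^{-1}),\qquad g_s=\Theta(T^{-2}),
$$

*uniformly in the target and in $1\le s\le T$.*

The proof is in Appendix F. Reset increases the gradient variance of late blocks by a factor of order $T^2$. The $1/T$ decay in Fig. 3(a) of Ref. [1] is consistent with this picture, since that simulation concatenates independently initialized segments.

### B. Shallow blocks

Theorem 1 shows that Haar blocks concentrate the loss exponentially in $N$. Now let each block consist of at most $L$ layers of independent Haar-random two-qubit gates. The layout is arbitrary but fixed, and in each block at least one gate acts on the most significant data qubit. There is no reset. The gradient variance of a gate is defined by Eq. (8) with $d=4$.

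**Theorem 4** (Shallow blocks). *In the standard setting with $\rho_0=|0\rangle\langle0|^{\otimes N}$, every target satisfies*

$$
\operatorname{Var}\mathcal L\ge c\,2^{-16L}\,T^{-2}.
$$

*Every block contains a gate with gradient variance at least $c\,2^{-16L}/(LT^4)$. The constant $c>0$ depends only on $\sigma$.*

The proof is in Appendix G. For $L=O(\log NT)$, both bounds are inverse polynomial in $N$ and $T$.

## VI. Discussion

We have determined the MMD variance of Haar-random HQCS up to constant factors. The two exponents in Eq. (1) belong to two protocols: $T^{-2}$ holds when the measured qubits are kept, and $T^{-1}$ holds when they are reset. Neither depends on the target. The increment-space loss of Ref. [1] can have variance of order $1/T$ without reset, because its kernel already gives weight $1/T$ to two-time statistics.

All our results concern the population loss at random initialization, and they do not imply that training converges. Two quantitative questions remain. For late blocks, the bounds in Eq. (10) match in $T$ but differ by a factor $d^2$. For shallow blocks we prove only lower bounds, and we have not optimized their dependence on depth.

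## Appendix A: On related works

The closest result is Theorem 2 of Ref. [1], and we know of no later improvement of it. We take several ideas from that paper. These are the use of the Efron–Stein inequality, the contraction factor $\kappa$, the bound $M/T$ on the effect of one kernel factor, and the observation that the target enters linearly and cannot cancel a quadratic component. Its analysis of the increment loss also uses relaxation to the maximally mixed state. Our upper bound gains by controlling the past and the future of a block together, which produces two small factors. Our lower bound replaces its Dirichlet calculation for the first block by a test operator that works at every step.

Rudolph *et al.* [4] showed that a Gaussian MMD with linearly growing bandwidth is dominated by few-body terms. They obtained variance lower bounds for shallow circuits in terms of correlators of the target. Related questions for IQP circuits are treated in Refs. [5,6]. Second moments of sequential Haar circuits appear in work on holographic sampling [7] and on matrix product states [8]. Miao and Barthel [9] proved that single-gate loss and gradient variances are proportional for linear losses. Lemma 6 is a version of this for quadratic losses.

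Resets and nonunital noise are known to prevent barren plateaus for local observables [10–12]. Theorem 3 shows a polynomial counterpart for a loss on whole trajectories. Choi and Park [13] study a shared-parameter holographic model that can run with or without reset. In Appendix G we fix some gates to convenient values at a constant cost per gate; a similar reverse-variance bound is used in Ref. [14]. The number $\tau^2$ is a distance variance in the style of Ref. [15], and the expansion (D2) goes back to Schoenberg [16].

## Appendix B: Haar moments and regular ensembles

We write $\|X\|_2$ for the Hilbert–Schmidt norm, $X^\circ=X-\operatorname{Tr}(X)I/d$ for the traceless part, and $\|\xi\|_{\rm rms}=(\mathbb E\xi^2)^{1/2}$. Set

$$
\epsilon=\frac1{d^2-1},\qquad \eta=\frac MT,\qquad \mathcal T_U(X)=\sum_z\Pi_zUXU^\dagger\Pi_z .
$$

Then $0\le1-k\le\eta$. The channel $\mathcal T_U$ is unital and trace preserving, and it does not increase $\|\cdot\|_2$. On strings shorter than $T$, the symbol $K$ means the product of the same factors $k$ over the available positions. For signed measures on strings, $\langle Q_1,Q_2\rangle_K=\sum K(\mathbf z,\mathbf z')Q_1(\mathbf z)Q_2(\mathbf z')$, with seminorm $\|\cdot\|_K$.

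The space $\mathcal F_d$ contains the constants, the functions $\operatorname{Tr}(XUYU^\dagger)$ with $X,Y$ Hermitian, and the loss as a function of any one block. It is invariant under translations and under $U\mapsto U^\dagger$. Since $\operatorname{Var}F=\min_a\mathbb E(F-a)^2$, Eq. (9) also holds for variances.

**Lemma 5** (Moments and contraction). *Let $X,Y$ be traceless and Hermitian, and let $F=\operatorname{Tr}(XUYU^\dagger)$. Then*

$$
\mathbb E_{\rm H}F^2=\epsilon\|X\|_2^2\|Y\|_2^2,\qquad (\mathbb E_{\rm H}F^4)^{1/2}\le10\,\epsilon\|X\|_2^2\|Y\|_2^2, \tag{B1}
$$

*and $\mathbb E_{\rm H}\|\mathcal T_UY\|_2^2=\kappa\|Y\|_2^2$. If $\nu$ is $\Lambda$-regular, then $\mathbb E_\nu\|\mathcal T_UY\|_2^2\le\gamma^2\|Y\|_2^2$.*

*Proof.* The first identity is Schur orthogonality for the adjoint representation. The traceless Hermitian matrices commuting with all $\Pi_z$ form a space of dimension $d_A^2d_B-1$. Summing the identity over an orthonormal basis of this space gives the factor $\kappa$.

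The difference $\|Y\|_2^2-\|\mathcal T_UY\|_2^2$ is the corresponding sum over a basis of the off-diagonal blocks, so it is a sum of squares of elements of $\mathcal F_d$. Its $\nu$-mean is therefore at least $(1-\kappa)\|Y\|_2^2/\Lambda\ge\|Y\|_2^2/(2\Lambda)$.

For the fourth moment we use two standard facts [17]. The fourfold Haar twirl is the orthogonal projection onto the span of the 24 permutation operators. Their Gram matrix has eigenvalues $\prod_{(i,j)\in\lambda}(d+j-i)$, where $\lambda$ runs over the partitions of 4. The least nonzero eigenvalue is $12$ for $d=2$ and $d(d-1)(d-2)(d-3)$ for $d\ge4$. In both cases its inverse is at most $10\epsilon^2$.

Since $\operatorname{Tr}X=0$, the operator $X^{\otimes4}$ overlaps only the nine permutations without fixed points. Each overlap has modulus at most $\|X\|_2^4$, and likewise for $Y$. Hence $\mathbb E_{\rm H}F^4\le90\,\epsilon^2\|X\|_2^4\|Y\|_2^4$. ∎

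The next lemma converts variances into gradients.

**Lemma 6** (Gradient and variance). *For $F\in\mathcal F_d$,*

$$
\tfrac12\operatorname{Var}_{\rm H}F\le\epsilon\sum_{\mathsf P\ne I}\mathbb E_{\rm H}(\partial_{\mathsf P}F)^2\le2\operatorname{Var}_{\rm H}F .
$$

*Proof.* By integration by parts, the sum equals $\mathbb E_{\rm H}[F\,(-\sum_{\mathsf P}\partial_{\mathsf P}^2)F]$. Expand $F$ in matrix coefficients of the irreducible representations contained in $U^{\otimes2}\otimes\bar U^{\otimes2}$. On highest weight $\lambda$, the operator $-\sum_{\mathsf P}\partial_{\mathsf P}^2$ acts as $d/4$ times the Casimir value $\sum_i\lambda_i(\lambda_i+d+1-2i)$.

The adjoint weight $(1,0,\dots,0,-1)$ has value $2d$. The other nontrivial weights have positive and negative parts of shape $(2)$ or $(1,1)$, with values $4d-4$, $4d$ or $4d+4$. Multiplied by $\epsilon d/4$, all these values lie in $[1/2,2]$. ∎

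We now define two measures of the influence of block $s$:

$$
\mathcal I_s=\mathbb E\operatorname{Var}_{U_s\sim{\rm H}}\mathcal L,\qquad \mathcal J_s=\operatorname{Var}_{U_s\sim{\rm H}}\mathbb E[\mathcal L\mid U_s].
$$

In both, the other blocks are averaged with their own distributions. Jensen's inequality gives $\mathcal J_s\le\mathcal I_s$. For independent $\Lambda$-regular blocks,

$$
\frac1\Lambda\sum_s\mathcal J_s\le\operatorname{Var}\mathcal L\le\Lambda\sum_s\mathcal I_s,\qquad \frac{\mathcal I_s}{2\Lambda}\le g_s\le2\Lambda\,\mathcal I_s . \tag{B2}
$$

The first inequality holds because the variables $\mathbb E[\mathcal L\mid U_s]-\mathbb E\mathcal L$ are projections of $\mathcal L$ onto mutually orthogonal subspaces. The second is the Efron–Stein inequality [18]. The last two follow from Lemma 6. Each also uses Eq. (9) once, for block $s$.

*Examples of regular ensembles.* A 4-design has $\Lambda=1$, because $F^2$ has degree four in each of $U$ and $\bar U$. If the support of $\nu$ has nonempty interior modulo phases, then $\mathbb E_\nu F^2=0$ forces $F=0$ by analyticity. Eq. (9) then follows from the equivalence of norms in finite dimension.

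For random circuits, let $\delta=\|(\mathbb E_\nu-\mathbb E_{\rm H})\,U^{\otimes4}\otimes\bar U^{\otimes4}\|_\infty$. Write $F=\sum_\lambda\operatorname{Tr}(C_\lambda\pi_\lambda(U))$ over inequivalent irreducible representations, whose dimensions satisfy $\sum n_\lambda\le d^4$. Since $\mathbb E_{\rm H}F^2=\sum\|C_\lambda\|_2^2/n_\lambda$, the trace norms obey $\sum\|C_\lambda\|_1\le d^4(\mathbb E_{\rm H}F^2)^{1/2}$. Therefore

$$
|\mathbb E_\nu F^2-\mathbb E_{\rm H}F^2|\le\delta\, d^8\,\mathbb E_{\rm H}F^2 .
$$

By Theorem 5 of Ref. [19], parallel local random circuits of depth $L$ on a line of an even number of qubits have $\delta\le e^{-c_0L}$, with an absolute constant $c_0>0$. Depth $O(N)$ thus gives $\Lambda=2$.

## Appendix C: Upper bound on the influence of a block

Put $\eta'=\eta/(1-\gamma)$.

**Theorem 7** (Formal upper bound). *For independent $\Lambda$-regular blocks, every target and every $s$,*

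$$
\sqrt{\mathcal I_s}\le4\sqrt\epsilon\,\eta'\left[(1+M)\gamma^{s-1}\sqrt{d-1}+\eta'\right]+10\,\epsilon\,\eta'\left[\gamma^{s-1}(d-1)+\eta'\right]. \tag{C1}
$$

The proof cuts the circuit at block $s$. This block couples only the traceless parts of the past and the future, and Lemma 8 bounds both.

Write $\mathbf a=(z_1,\dots,z_{s-1})$ and $\mathbf b=(z_s,\dots,z_T)$. Define future operators by

$$
\tilde\rho_{z_T}=\Pi_{z_T}/d,\qquad \tilde\rho_{z_t\dots z_T}=\Pi_{z_t}U_{t+1}^\dagger\,\tilde\rho_{z_{t+1}\dots z_T}\,U_{t+1}\Pi_{z_t}.
$$

These are the branch states of a reversed circuit started from $I/d$. Its first block is irrelevant, and its other blocks $U_T^\dagger,\dots,U_{s+1}^\dagger$ are $\Lambda$-regular. The past and future families are independent, and

$$
Q(\mathbf{ab})=d\operatorname{Tr}(\tilde\rho_{\mathbf b}U_s\rho_{\mathbf a}U_s^\dagger)
=\underbrace{\operatorname{Tr}\rho_{\mathbf a}\operatorname{Tr}\tilde\rho_{\mathbf b}}_{\bar Q(\mathbf{ab})}
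+\underbrace{d\operatorname{Tr}(\tilde\rho^\circ_{\mathbf b}U_s\rho^\circ_{\mathbf a}U_s^\dagger)}_{Q'(\mathbf{ab})}. \tag{C2}
$$

For strings of length $t$ and a fixed data sequence $\mathbf x$, set

$$
S_t^{\mathbf x}=\sum_{\mathbf a}K(\mathbf x,\mathbf a)\rho_{\mathbf a},\qquad
S_t^Q=\sum_{\mathbf a,\mathbf a'}K(\mathbf a,\mathbf a')\operatorname{Tr}(\rho_{\mathbf a'})\rho_{\mathbf a},\qquad
\Phi_t=d\sum_{\mathbf a,\mathbf a'}K(\mathbf a,\mathbf a')\operatorname{Tr}(\rho^\circ_{\mathbf a}\rho^\circ_{\mathbf a'}).
$$

Since the kernel is positive semidefinite, it has a real factorization $K(\mathbf a,\mathbf a')=\sum_jv_j(\mathbf a)v_j(\mathbf a')$. Hence

$$
\Phi_t=d\sum_j\|X_j^\circ\|_2^2,\qquad X_j=\sum_{\mathbf a}v_j(\mathbf a)\rho_{\mathbf a}. \tag{C3}
$$

A tilde denotes the same objects for the future.

**Lemma 8** (Relaxation of kernel-weighted states). *Let $\rho_0$ be any density matrix and put $b_0=d\|\rho_0^\circ\|_2^2$. For $0\le t\le T$, and for $S_t$ equal to either $S_t^{\mathbf x}$ or $S_t^Q$,*

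$$
\big(d\,\mathbb E\|S_t^\circ\|_2^2\big)^{1/2}\le(1+M)\gamma^t\sqrt{b_0}+\eta',\qquad \|\Phi_t\|_{\rm rms}\le\gamma^tb_0+\eta' .
$$

*Proof.* Let $\bar\rho_t=\sum_{\mathbf a}\rho_{\mathbf a}=\mathcal T_{U_t}\bar\rho_{t-1}$. Lemma 5 gives $d\,\mathbb E\|\bar\rho_t\|_2^2\le1+\gamma^{2t}b_0$.

Replacing the last kernel factor in $S_t$ by 1 gives $\mathcal T_{U_t}S_{t-1}$. The difference is a combination of the $\rho_{\mathbf a}$ with coefficients in $[0,\eta]$, so

$$
0\preceq\mathcal T_{U_t}S_{t-1}-S_t\preceq\eta\bar\rho_t .
$$

Its Hilbert–Schmidt norm is thus at most $\eta\|\bar\rho_t\|_2$. Let $y_t=(d\,\mathbb E\|S_t^\circ\|_2^2)^{1/2}$. Lemma 5 and the triangle inequality give

$$
y_t\le\gamma y_{t-1}+\eta\,(1+\gamma^t\sqrt{b_0}),\qquad y_0=\sqrt{b_0}.
$$

Iterating, $y_t\le(1+t\eta)\gamma^t\sqrt{b_0}+\eta'$. Since $t\eta\le M$, the first bound follows.

For the second bound, write

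$$
\Phi_t=\sum_{\mathbf a,\mathbf a'}K(\mathbf a,\mathbf a')\left[d\operatorname{Tr}(\rho_{\mathbf a}\rho_{\mathbf a'})-\operatorname{Tr}\rho_{\mathbf a}\operatorname{Tr}\rho_{\mathbf a'}\right].
$$

Let $\Phi_t'$ be this sum with the last kernel factor replaced by 1. The replacement does not change the first term. Indeed, that term vanishes unless the last outcomes agree, and then the factor already equals 1. The second term changes by at most $\eta$ in total. Hence $0\le\Phi_t\le\Phi_t'+\eta$.

With the operators $X_j$ of time $t-1$, we have $\Phi_t'=d\sum_j\|\mathcal T_{U_t}X_j^\circ\|_2^2$. This lies in $[0,\Phi_{t-1}]$, and its mean over $U_t$ is at most $\gamma^2\Phi_{t-1}$. Therefore $\mathbb E\Phi_t'^2\le\gamma^2\,\mathbb E\Phi_{t-1}^2$. We obtain $\|\Phi_t\|_{\rm rms}\le\gamma\|\Phi_{t-1}\|_{\rm rms}+\eta$, and $\Phi_0=b_0$. ∎

*Proof of Theorem 7.* Insert Eq. (C2) into the loss. Up to a term independent of $U_s$, the loss equals

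$$
2d\operatorname{Tr}\!\big[(\tilde S^{Q})^\circ U_s(S^{Q}_{s-1})^\circ U_s^\dagger\big]
-2d\,\mathbb E_{\mathbf x\sim P}\operatorname{Tr}\!\big[(\tilde S^{\mathbf x})^\circ U_s(S^{\mathbf x}_{s-1})^\circ U_s^\dagger\big]+\|Q'\|_K^2 .
$$

So $\sqrt{\mathcal I_s}$ is at most the root mean square of this expression, with $U_s$ Haar random. We apply Lemma 8 with $b_0=d-1$ to the past and with $b_0=0$ to the future.

For the first two terms, move $\mathbb E_{\mathbf x}$ outside the norm by Minkowski's inequality. The second moment in Eq. (B1) and the independence of past and future then give the first term of Eq. (C1).

For the last term, Eq. (C3) gives $\|Q'\|_K^2=d^2\sum_{i,j}[\operatorname{Tr}(\tilde X_i^\circ U_sX_j^\circ U_s^\dagger)]^2$. Minkowski's inequality and the fourth moment in Eq. (B1) give

$$
\big(\mathbb E_{U_s\sim{\rm H}}\|Q'\|_K^4\big)^{1/2}\le10\,\epsilon\,\tilde\Phi\,\Phi_{s-1}. \tag{C4}
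$$

Taking the root mean square over the other blocks gives the second term of Eq. (C1). ∎

## Appendix D: Lower bound on the influence of a block

**Theorem 9** (Formal lower bound). *For independent $\Lambda$-regular blocks and every target,*

$$
\mathcal J_1\ge\frac{3e^{-4M}\tau^2}{16\,d^2T^2},\qquad \mathcal J_s\ge\frac{3e^{-4M}\tau^4}{4\Lambda^2d^4T^4}\quad(2\le s\le T). \tag{D1}
$$

Lemma 10 isolates a component of the loss that the target cannot affect. Lemma 11 constructs test operators for this component, and Lemma 12 evaluates them.

We first record an expansion of the kernel. The matrix $(k(z,z'))$ is positive semidefinite, and $T\,HkH\to\Gamma$ as $T\to\infty$. Hence $\Gamma\succeq0$. Eq. (5) also gives $\Gamma_{zz}\le2M$ and $\varphi_{zz'}=\tfrac12(\Gamma_{zz}+\Gamma_{z'z'})-\Gamma_{zz'}$. For strings of length $n$, it follows that

$$
K(\mathbf a,\mathbf a')=e_{\mathbf a}e_{\mathbf a'}\sum_{r_1,\dots,r_n\ge0}\ \prod_{t=1}^n\frac{(\Gamma_{a_ta'_t}/T)^{r_t}}{r_t!},\qquad
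e_{\mathbf a}=e^{-\sum_t\Gamma_{a_ta_t}/(2T)}\ge e^{-Mn/T}. \tag{D2}
$$

Every term of this series is a positive semidefinite kernel, by the Schur product theorem.

Let $W$ be the space of operators $Y$ on $(\mathbb C^d)^{\otimes2}$ that are supported on the symmetric subspace and satisfy $\operatorname{Tr}_2Y=0$. Under conjugation by $U^{\otimes2}$, it is the irreducible representation of highest weight $(2,0,\dots,0,-2)$. Its dimension is

$$
\dim W=\binom{d+1}2^2-d^2\le \frac{d^4}3 .
$$

A subscript $W$ denotes orthogonal projection onto it. Define $\Sigma=\sum K(\mathbf a,\mathbf a')\rho_{\mathbf a}\otimes\rho_{\mathbf a'}$ for the past, and $\tilde\Sigma$ likewise for the future.

**Lemma 10** (A target-independent component). *$\mathcal J_s\ge3\,\|\mathbb E\Sigma_W\|_2^2\,\|\mathbb E\tilde\Sigma_W\|_2^2$.*

*Proof.* By Eq. (C2), the model–model term of $\mathbb E[\mathcal L\mid U_s=U]$ is

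$$
d^2\operatorname{Tr}\big[(\mathbb E\tilde\Sigma)\,U^{\otimes2}(\mathbb E\Sigma)\,U^{\dagger\otimes2}\big].
$$

The other terms are matrix coefficients of the trivial and adjoint representations. Among two-copy operators, the weight $(2,0,\dots,0,-2)$ occurs only once, so $W^\perp$ contains no copy of $W$. By Schur orthogonality, the $W$-component of the displayed function is orthogonal to all remaining terms, including constants. Its mean square is $d^4\|\mathbb E\Sigma_W\|_2^2\|\mathbb E\tilde\Sigma_W\|_2^2/\dim W$. ∎

To bound these projections from below, we use the fact that measured states are block diagonal.

**Lemma 11** (Test operators). *Split $\mathbb C^d$ into $m$ orthogonal subspaces of dimension $r$, with projectors $E_z$. Let $G$ be a real positive semidefinite $m\times m$ matrix with zero row sums. There is a Hermitian $Y_G\in W$ with $\|Y_G\|_2\le r\|G\|_2/\sqrt2$ such that*

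$$
\operatorname{Tr}[Y_G\,(X\otimes X)]\ge\tfrac12\sum_{z,z'}G_{zz'}\operatorname{Tr}(E_zX)\operatorname{Tr}(E_{z'}X)
$$

*for every Hermitian $X$ commuting with all $E_z$.*

*Proof.* Choose a basis adapted to the splitting. For basis labels $i,j$, let $G_{ij}$ be the entry of $G$ for their two subspaces. Set

$$
Y_G=\tfrac12\sum_{i,j}G_{ij}|ij\rangle\langle ij|+\tfrac12\sum_{i\ne j}G_{ij}|ij\rangle\langle ji| .
$$

This operator is supported on the symmetric subspace. Its partial trace vanishes because the rows of $G$ sum to zero. Its squared norm is $\sum_{i<j}G_{ij}^2+\frac14\sum_iG_{ii}^2\le\frac12r^2\|G\|_2^2$. Finally,

$$
\operatorname{Tr}[Y_G(X\otimes X)]=\tfrac12\sum_{i,j}G_{ij}X_{ii}X_{jj}+\tfrac12\sum_{i\ne j}G_{ij}|X_{ij}|^2 .
$$

If $X_{ij}\neq0$, then $i$ and $j$ lie in the same subspace, so $G_{ij}$ is a diagonal entry of $G$ and is nonnegative. The last sum can therefore be dropped. ∎

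**Lemma 12** (Size of the component). *Let $(\rho_{\mathbf a})$ be a random family of positive operators of total trace 1, indexed by strings of length $n\le T$.*

*(a) Suppose each $\rho_{\mathbf a}$ is supported in the range of $\Pi_z$, where $z$ is the symbol of $\mathbf a$ at a fixed position. Let $q_z$ be the total trace of the operators with symbol $z$. Then*

$$
\|\mathbb E\Sigma_W\|_2\ge\frac{e^{-2Mn/T}}{\sqrt2\,d\,\tau\, T}\ \mathbb E\sum_{z,z'}q_zq_{z'}\Gamma_{zz'}^2 .
$$

*(b) Suppose all $\rho_{\mathbf a}$ are supported in one fixed subspace, whose dimension $r<d$ divides $d$. Then $\|\mathbb E\Sigma_W\|_2\ge e^{-Mn/T}/(2\sqrt2\,r)$.*

*Proof.* With $X_j$ as in Eq. (C3), we have $\Sigma=\sum_jX_j\otimes X_j$. Also $\|\mathbb E\Sigma_W\|_2\ge\mathbb E\operatorname{Tr}(Y_G\Sigma)/\|Y_G\|_2$.

For (a), take $E_z=\Pi_z$ and $G=\Gamma$, so that $\|Y_G\|_2\le d\tau/\sqrt2$. Lemma 11 shows that $2\operatorname{Tr}(Y_G\Sigma)$ is at least the left side of

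$$
\sum_{\mathbf a,\mathbf a'}\operatorname{Tr}\rho_{\mathbf a}\operatorname{Tr}\rho_{\mathbf a'}\,\Gamma_{zz'}K(\mathbf a,\mathbf a')\ \ge\ \frac{e^{-2Mn/T}}T\sum_{z,z'}q_zq_{z'}\Gamma_{zz'}^2 . \tag{D3}
$$

To prove Eq. (D3), insert the series (D2). Each term stays positive semidefinite after multiplication by $\Gamma_{zz'}$, so each contributes a nonnegative amount. Keep only the term $e_{\mathbf a}e_{\mathbf a'}\Gamma_{zz'}/T$, and use the lower bound on $e_{\mathbf a}$.

For (b), make the given subspace block $0$ of a splitting with $m=d/r\ge2$. Take $G=vv^{\mathsf T}$ with $v_z=\delta_{z0}-1/m$. Then $\|Y_G\|_2\le r(1-1/m)/\sqrt2$ and $\operatorname{Tr}(Y_G\Sigma)\ge\frac12(1-1/m)^2\operatorname{Tr}\Sigma$. Finally $\operatorname{Tr}\Sigma\ge e^{-Mn/T}$. ∎

*Proof of Theorem 9.* The future operators with $z_s=z$ sum to $\Pi_z/d$. So Lemma 12(a) applies with uniform $q$, and

$$
\|\mathbb E\tilde\Sigma_W\|_2\ge\frac{e^{-2M(T-s+1)/T}\,\tau}{\sqrt2\,dT}. \tag{D4}
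$$

For $s=1$, the past is the pure state $\rho_0$. Lemma 12(b) with $n=0$ and $r=1$ gives $\|\Sigma_W\|_2\ge1/(2\sqrt2)$.

For $s\ge2$, apply Lemma 12(a) to the past with the symbol $z_{s-1}$. The matrix with entries $\Gamma_{zz'}^2$ is positive semidefinite. Hence $\sum q_zq_{z'}\Gamma_{zz'}^2$ is convex in $q$, and as a function of $U_{s-1}$ it is a sum of squares of elements of $\mathcal F_d$. The Haar mean of $q$ is uniform. By Jensen's inequality and Eq. (9), the mean of this sum is at least $\tau^2/\Lambda$. Thus

$$
\|\mathbb E\Sigma_W\|_2\ge \frac{e^{-2M(s-1)/T}\,\tau}{\sqrt2\,\Lambda\, dT}.
$$

Lemma 10 now gives both bounds. ∎

## Appendix E: Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Squaring Eq. (C1) gives

$$
\mathcal I_s\le C\left(\frac{\gamma^{2(s-1)}}{dT^2}+\frac1{d^2T^4}\right),
$$

with $C$ depending only on $M$ and $\Lambda$. The sum over $s$ is $O(1/(dT^2))$. Substituting these estimates and Eq. (D1) into Eq. (B2), with $\mathcal J_s\le\mathcal I_s$, proves every claim. ∎

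For Haar blocks we can also identify the dependence on the target.

**Theorem 13** (Formal version of Theorem 1). *For independent Haar or 4-design blocks,*

$$
\left|\sqrt{\operatorname{Var}\mathcal L}-\frac2T\sqrt{\frac\Delta{d+1}}\right|\le\frac{140\,M(1+M)}{dT},\qquad
\operatorname{Var}\mathcal L\ge\frac{3e^{-4M}\tau^2}{16\,d^2T^2}. \tag{E1}
$$

The variance involves only fourth moments of each block, so we may assume Haar blocks. Then $\Lambda=1$ and $\gamma=2^{-1/2}$. Expanding around $Q_*$ gives

$$
\mathcal L=\text{const}-2\ell+\|Q-Q_*\|_K^2,\qquad \ell=\sum_{\mathbf z}(Q-Q_*)(\mathbf z)\,w(\mathbf z). \tag{E2}
$$

Lemma 14 evaluates the linear term, and Lemma 15 bounds the quadratic term.

We need two estimates on the witness. Let $D_t$ subtract the uniform average over $z_t$. The function $w$ is a difference of two averages of products $\prod_tk(x_t,z_t)$. Each factor is at most 1 and has standard deviation at most $\eta/2$. So for $j\ne t$,

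$$
\mathbb E_{Q_*}(D_tw)^2\le\eta^2,\qquad \mathbb E_{Q_*}(D_jD_tw)^2\le\eta^4/4. \tag{E3}
$$

**Lemma 14** (Linear term). *We have $\mathbb E\ell=0$ and*

$$
\left|\mathbb E\ell^2-\frac{\Delta}{(d+1)T^2}\right|\le\frac{\epsilon M^4}{2T^3}.
$$

*Proof.* Let $\chi_{\mathbf u}(\mathbf z)=\prod_t(-1)^{u_t\cdot z_t}$, with $u_t\in\{0,1\}^{N_B}$. Write $w=\sum\hat w(\mathbf u)\chi_{\mathbf u}$ and $\hat Q(\mathbf u)=\mathbb E_Q\chi_{\mathbf u}$. Then $\ell=\sum_{\mathbf u\ne0}\hat w(\mathbf u)\hat Q(\mathbf u)$.

Flip a data qubit at the end of block $t$, and flip it again at the start of block $t+1$ if there is one. This preserves the distribution of the circuit and flips one bit of $z_t$ in $Q$. Consequently, the variables $\hat Q(\mathbf u)$ are mutually orthogonal. Since $\hat Q(0)=1$, the others have mean zero.

Fix $\mathbf u\ne0$. Define Hermitian operators by $R_0=\rho_0$ and $R_j=Z^{u_j}\mathcal T_{U_j}(R_{j-1})$, where $Z^{u_j}$ is the Pauli $Z$ string on $B$. Then $\operatorname{Tr}R_j$ is the expectation of a sign, and $\hat Q(\mathbf u)=\operatorname{Tr}R_T$. Put

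$$
a_j=\mathbb E(\operatorname{Tr}R_j)^2\in[0,1],\qquad b_j=d\,\mathbb E\|R_j^\circ\|_2^2,\qquad b_0=d-1 .
$$

Multiplication by $Z^{u_j}$ preserves the norm, so Lemma 5 gives

$$
a_j+b_j=a_{j-1}+\kappa b_{j-1},\qquad
a_j=\begin{cases}a_{j-1},&u_j=0,\\ \epsilon\, b_{j-1},&u_j\ne0.\end{cases}
$$

In particular, $|b_j-\kappa b_{j-1}|\le\mathbf 1[u_j\ne0]$. Let $t$ be the last position with $u_t\ne0$. Then $\mathbb E\hat Q(\mathbf u)^2=\epsilon b_{t-1}$, and therefore

$$
\left|\mathbb E\hat Q(\mathbf u)^2-\frac{\kappa^{t-1}}{d+1}\right|\le\epsilon\sum_{j<t}\kappa^{t-1-j}\,\mathbf 1[u_j\ne0].
$$

Multiply by $\hat w(\mathbf u)^2$ and sum over $\mathbf u$. By Parseval's identity, the indices with last position $t$ have total weight $\mathbb E_{Q_*}(w_t-w_{t-1})^2$. This produces the main term. Those that also have $u_j\ne0$ have total weight at most $\mathbb E_{Q_*}(D_jD_tw)^2$. By Eq. (E3) and $\kappa\le1/2$, the error is at most $\epsilon\cdot2T\cdot\eta^4/4$. ∎

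**Lemma 15** (Quadratic term). *$\big(\mathbb E\|Q-Q_*\|_K^4\big)^{1/2}\le137\,M(1+M)/(dT)$.*

*Proof.* We use a standard martingale estimate. Suppose $\mathbb E[\zeta\mid\xi]=0$, and put $x^4=\mathbb E\|\xi\|_K^4$ and $y^4=\mathbb E\|\zeta\|_K^4$. In the expansion of $\|\xi+\zeta\|_K^4$, the term linear in $\zeta$ has mean zero. Hölder's inequality then gives

$$
\mathbb E\|\xi+\zeta\|_K^4\le x^4+6x^2y^2+4xy^3+y^4\le(x^2+4y^2)^2. \tag{E4}
$$

Let $Q_{\le t}$ be the marginal of the first $t$ outcomes. The conditional mean $\mathbb E[Q\mid U_1,\dots,U_t]$ is $Q_{\le t}$ followed by independent uniform symbols. Hence $Q-Q_*$ is a sum of martingale differences $\zeta_t$. Each $\zeta_t$ is the product of a uniform distribution with the measure $Q'$ of Eq. (C2), taken at $s=t$ with the one-step future $\tilde\rho_z=\Pi_z/d$.

The uniform factor has seminorm at most 1. The one-step future has $\tilde\Phi=1-\bar k\le\eta$, where $\bar k$ is the mean entry of $(k(z,z'))$. So Eq. (C4) gives $(\mathbb E\|\zeta_t\|_K^4)^{1/2}\le10\epsilon\eta\|\Phi_{t-1}\|_{\rm rms}$. By Eq. (E4) and Lemma 8,

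$$
\big(\mathbb E\|Q-Q_*\|_K^4\big)^{1/2}\le40\,\epsilon\eta\sum_{t=1}^T\left[\gamma^{t-1}(d-1)+\eta'\right]\le\frac{40\,\epsilon\eta\,(d-1+M)}{1-\gamma}.
$$

Finally, $40/(1-\gamma)<137$ and $\epsilon(d-1+M)\le(1+M)/d$. ∎

*Proof of Theorem 13.* Lemma 14 and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ show that the standard deviation of $2\ell$ is within $2M^2/(dT)$ of $\frac2T\sqrt{\Delta/(d+1)}$. Adding the quadratic term in Eq. (E2) changes the standard deviation by at most the bound of Lemma 15. This proves the first inequality. The second is $\operatorname{Var}\mathcal L\ge\mathcal J_1$ together with Eq. (D1). ∎

*Proof of Theorem 1.* The first inequality of Eq. (E1) gives the upper bound. By the second, the error term $140M(1+M)/(dT)$ is at most a constant multiple of $\sqrt{\operatorname{Var}\mathcal L}$, with the constant depending only on $M$ and $\tau$. The same is then true of $\frac2T\sqrt{\Delta/(d+1)}$, which gives the lower bound.

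The difference $w_t-w_{t-1}$ is an average of $D_tw$. So Eq. (E3) gives $\Delta\le M^2/(1-\kappa)\le2M^2$. If $P$ is the image of $Q_*$ under $f$, then $w=0$ and $\Delta=0$.

Now modify this target by fixing its first coordinate at $f(y)$. Then $w_1-w_0=\bar k^{\,T-1}(HkH)_{yz_1}$, where $\bar k\ge e^{-M/T}$. Apply Eq. (D3) with $n=1$ and uniform $q$. Since $\Gamma=H\Gamma H$, the Cauchy–Schwarz inequality gives $\|HkH\|_2/d_B\ge e^{-2M/T}\tau/T$. The average of $\Delta$ over $y$ is therefore at least $e^{-2M(T+1)/T}\tau^2\ge e^{-4M}\tau^2$. ∎

## Appendix F: Proof of Theorem 3

With reset, the Kraus operator $\Pi_z$ in Eq. (2) becomes $I_A\otimes|0\rangle\langle z|$. Eq. (C2) still holds if the future operators are defined by $\tilde\rho_{z_T}=\Pi_{z_T}/d$ and

$$
\tilde\rho_{z_t\dots z_T}=\Pi_{z_t}\mathcal R_{t+1}(\tilde\rho_{z_{t+1}\dots z_T})\Pi_{z_t},\qquad
\mathcal R_t(X)=\langle0|_B\,U_t^\dagger XU_t\,|0\rangle_B\otimes I_B .
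$$

Each $\mathcal R_t$ is completely positive and unital. By Eq. (B2), it suffices to prove $\mathcal J_s\ge c/T^2$ and $\mathcal I_s\le C/T^2$.

*Lower bound.* The future operators with $z_s=z$ still sum to $\Pi_z/d$, so Eq. (D4) holds. For $s\geq2$, all past states are supported on $\mathbb C^{d_A}\otimes|0\rangle$, and for $s=1$ the past is pure. Lemmas 10 and 12(b) give

$$
\mathcal J_s\ge\frac{3e^{-6M}\tau^2}{16\,d_A^2d^2T^2}.
$$

*Upper bound.* For Hermitian $X$, let $\omega(X)$ be the difference between its largest and smallest eigenvalues. This is a norm modulo multiples of the identity, and unital positive maps do not increase it.

Let $O_s=d^2\tilde\Sigma$ for the cut at $s$. Replacing the kernel factor at time $s$ by 1 shows that

$$
0\preceq\mathcal R_{s+1}^{\otimes2}(O_{s+1})-O_s\preceq\eta I,\qquad 0\preceq I-O_T\preceq\eta I. \tag{F1}
$$

Put $m=N_A+1$, and let $\chi$ be the operator norm of $(\mathcal R_{s+1}\circ\dots\circ\mathcal R_{s+m})^{\otimes2}$ with respect to $\omega$. It is continuous in the blocks and at most 1. Suppose the first $N_A$ of these blocks swap the memory qubits into $B$, one at a time. Then the resets erase the whole input, so $\chi=0$. The Haar measure has full support, and therefore $\beta=\|\chi\|_{\rm rms}<1$. The number $\beta$ depends only on the register sizes.

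Since $\chi$ is independent of $O_{s+m}$, Eq. (F1) gives

$$
\|\omega(O_s)\|_{\rm rms}\le\beta\,\|\omega(O_{s+m})\|_{\rm rms}+m\eta\qquad(s\le T-m).
$$

For $s>T-m$ it gives $\omega(O_s)\le m\eta$. Hence $\|\omega(O_s)\|_{\rm rms}\le m\eta/(1-\beta)$ for all $s$. The same argument with one copy gives the same bound for $d\tilde S^{\mathbf x}$.

The past operators $\Sigma$ and $S_{s-1}^{\mathbf x}$ are positive and have trace at most 1. So changing $U_s$ changes the loss by at most $\omega(O_s)+2\,\mathbb E_{\mathbf x}\,\omega(d\tilde S^{\mathbf x})$. Thus $\sqrt{\mathcal I_s}\le3m\eta/(1-\beta)$, as required. ∎

## Appendix G: Proof of Theorem 4

The proof fixes the gates on the most significant data qubit so that it decouples from the other qubits for one step. The loss is then a quadratic function of the probability that this qubit flips, and its curvature does not depend on the target.

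Let $h(z)=f(z)-1/2$. Its uniform mean is zero, and its sign is determined by the most significant bit of $z$. If $z$ and $z'$ differ only in that bit, then

$$
|h(z)|+|h(z')|\ge\tfrac12. \tag{G1}
$$

In the standard setting,

$$
\Gamma\succeq\alpha\,hh^{\mathsf T}. \tag{G2}
$$

For the Gaussian kernel this is an equality. For the Laplace kernel, any real vector $v$ with zero sum satisfies

$$
-\sum_{z,z'}v_zv_{z'}|f(z)-f(z')|=2\int_0^1\Big(\sum_{f(z)>u}v_z\Big)^2du\ge2\Big(\sum_zv_zf(z)\Big)^2 ,
$$

which gives Eq. (G2). The uniform mean of $h^2$ is at least $1/12$, so $\tau\ge\alpha/12$, as stated in Sec. II.

*Reduction to one setting of the gates.* Fix $s$, and let $V_1,\dots,V_n$ be the gates of block $s$ that act on the most significant data qubit. Here $1\le n\le L$. Put $F=\mathbb E[\mathcal L\mid V_1,\dots,V_n]$.

The function $F-\mathbb EF$ lies in the translation-invariant space $\mathcal F_4^{\otimes n}$, whose dimension is at most $2^{16L}$. For an orthonormal basis of such a space, the sum of the squared basis functions is translation invariant, and hence equals the dimension. The Cauchy–Schwarz inequality gives

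$$
\sup|F-\mathbb EF|^2\le2^{16L}\operatorname{Var}F. \tag{G3}
$$

Let $V_1$ be a rotation $R_y(\theta)$ of this qubit alone, and set the other $V_i$ to the identity. The qubit enters block $s$ in a computational basis state. It is therefore flipped with probability $p=\sin^2(\theta/2)$, and $Q=(1-p)Q_0+pQ_1$ with $Q_0,Q_1$ independent of $p$.

Along this curve, $F$ is quadratic in $p$ with leading coefficient $A_s=\mathbb E\|Q_0-Q_1\|_K^2$. Since $F(0)+F(1)-2F(\frac12)=A_s/2$, we have $\sup|F-\mathbb EF|\ge A_s/8$. Eq. (G3) yields

$$
\operatorname{Var}F\ge2^{-16L-6}A_s^2. \tag{G4}
$$

*Curvature for $s=1$.* Keep only the term of Eq. (D2) that is linear in $\Gamma_{z_1z_1'}$. By Eq. (G2),

$$
\|Q_0-Q_1\|_K\ge\sqrt{\frac\alpha T}\ \Big|\sum_{\mathbf z}(Q_0-Q_1)(\mathbf z)\,e_{\mathbf z}\,h(z_1)\Big| .
$$

The value $h(z_1)$ is negative under $Q_0$ and positive under $Q_1$. The remaining bits of $z_1$ have the same distribution under both. By Eq. (G1) and $e_{\mathbf z}\ge e^{-M}$, the absolute value is at least $e^{-M}/2$. Hence $A_1\ge\alpha e^{-2M}/(4T)$.

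*Curvature for $s\ge2$.* Keep instead the term proportional to $\Gamma_{z_{s-1}z'_{s-1}}\Gamma_{z_sz'_s}/T^2$. This gives

$$
\|Q_0-Q_1\|_K\ge\frac\alpha T\,\Big|\sum_{\mathbf z}(Q_0-Q_1)(\mathbf z)\,e_{\mathbf z}\,h(z_{s-1})h(z_s)\Big| .
$$

The product $h(z_{s-1})h(z_s)$ is positive under $Q_0$ and negative under $Q_1$. The joint distribution of $z_{s-1}$ and the remaining bits of $z_s$ is the same under both. By Eq. (G1),

$$
\|Q_0-Q_1\|_K\ge\frac{\alpha e^{-M}}{2T}\,\mathbb E_{Q}|h(z_{s-1})| .
$$

A flip of the most significant qubit at the end of block $s-1$ can be absorbed into the last Haar gate acting on it. So the circuit-averaged distribution of $z_{s-1}$ is invariant under this flip. By Eq. (G1), the circuit average of $\mathbb E_Q|h(z_{s-1})|$ is at least $1/4$. Jensen's inequality gives $A_s\ge\alpha^2e^{-2M}/(64T^2)$.

*Conclusion.* Since $\operatorname{Var}\mathcal L\ge\operatorname{Var}F$, Eq. (G4) with $s=1$ proves the variance bound. For every $s$, the Efron–Stein and Jensen inequalities give $\operatorname{Var}F\le\sum_{i=1}^n\mathbb E\operatorname{Var}_{V_i}\mathcal L$. By Lemma 6 with $d=4$, one of these gates has gradient variance at least $\operatorname{Var}F/(2L)$. Eq. (G4) and the bounds on $A_s$ complete the proof. ∎
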